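# How Many Time Slots Does Multicast Beamforming Need? Merging Algorithms and Tight Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In joint user grouping and multicast beamforming, $M$ users are served in $Q$ time slots at minimum total power. We ask how much power is lost, in the worst case, by having $Q$ slots instead of unlimited slots. For $\ln M\le Q\le M$ the loss factor has order $\ln M/\ln(2Q/\ln M)$. It tends to $1$ exactly when $Q/\sqrt M\to\infty$. Below this threshold it follows an integer staircase: for $t=2,\dots,9$ it tends to $t$ whenever $M^{1/(t+1)}\ll Q\ll M^{1/t}$. This formula fails for all sufficiently large $t$. With arbitrary service priorities $P_i$, we show that $O_\varepsilon(\sqrt M+\max_iP_i)$ slots suffice for a loss of $1+\varepsilon$. All bounds hold in both the real and the complex case and are independent of the number of antennas.

**Key words:** mixed binary quadratically constrained quadratic programming; multicast beamforming; rank reduction; randomized algorithm; sunflower lemma

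## 1. Introduction

This paper studies how the optimal value of a mixed binary quadratically constrained quadratic program of Xu and Hong (2014) depends on its number of time slots. Each additional slot adds delay and may save power. Our aim is to determine this tradeoff.

**The model.** Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. User $i\in\{1,\dots,M\}$ has a nonzero channel $h_i\in\mathbb F^N$ and an integer priority $P_i\ge1$. The second model of Xu and Hong is

$$
\begin{aligned}
v_Q=\min\quad&\sum_{q=1}^Q\|w_q\|^2\\
\text{s.t.}\quad&|h_i^Hw_q|^2\ge\beta_i^{(q)},\qquad \sum_{q=1}^Q\beta_i^{(q)}\ge P_i,\\
&w_q\in\mathbb F^N,\qquad\beta_i^{(q)}\in\{0,1\}.
\end{aligned}\tag{P}
$$

Their first model is the case $Q=2$, $P_i=1$. We say that a *beam* $w$ *serves* user $i$ if $|h_i^Hw|\ge1$, and *misses* the user otherwise. A *schedule* is a list of beams, one per slot, that serves each user $i$ at least $P_i$ times. Its *power* is the sum of the squared norms of its beams.

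**The question.** The value $v_Q$ is nonincreasing in $Q$ and is constant for $Q\ge\sum_iP_i$. Call this constant $v_\infty$. How many slots does it take to come close to $v_\infty$? Define

$$
R(M,Q)=\sup\frac{v_Q}{v_\infty},
$$

where the supremum is over all $N$ and all instances with at most $M$ users and $P_i=1$.

Earlier work compares $v_Q$ with a semidefinite programming (SDP) relaxation. Summing its matrix variables shows that, for every $Q\ge\max_iP_i$, the relaxation has value

$$
v^{\rm SDP}=\min\{\operatorname{Tr}X:\ h_i^HXh_i\ge P_i\ \text{for all }i,\ X\succeq0\}\le v_\infty .
$$

Thus every SDP approximation ratio also bounds $R$. For one slot, Luo et al. (2007) proved ratios $O(M^2)$ in the real case and $O(M)$ in the complex case. Xu and Hong (2014) extended these bounds to (P).

The closest result is due to Zhou et al. (2017), who treat the complex case with $P_i=1$ by drawing $Q$ Gaussian beams before assigning the users. Their ratio is stated as $5M^{1/Q}$. Since each of the $Q$ samples has expected power $v^{\rm SDP}$, it must be read as $O(QM^{1/Q})$ when $Q$ varies; Theorem 4 below confirms that the constant has to grow with $Q$. However many slots are available, these results give no better than $R=O(\ln M)$.

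The corresponding question for the relaxation is rank reduction. The SDP has an optimal solution of rank $O(\sqrt M)$ (Barvinok 1995, Pataki 1998), and rank $O(\varepsilon^{-2}\ln M)$ suffices for a loss of $1+\varepsilon$ (see So et al. 2008). These results let a user add up energy from several beams. In (P) a single beam must reach the threshold, and the answers turn out to be very different.

Our algorithms use the signed hash tables of Charikar et al. (2004), which also underlie the sparse Johnson–Lindenstrauss transforms of Kane and Nelson (2014). Nelson and Nguyễn (2013) proved a sparsity lower bound for such transforms that has the same form as Theorem 4. Like them, we round the columns of a matrix and count patterns. Lemma 3 is an instance of the delta-system method (Erdős and Rado 1960, Füredi 1983), and its use is modeled on the theory of cover-free families (Erdős et al. 1985).

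**Our Contributions.** Section 2 gives algorithms that merge the beams of a given schedule into few slots. Section 3 gives instances on which no schedule can do much better. Together they yield the following results over either field.

1. For $\ln M\le Q\le M$, the ratio $R(M,Q)$ equals $\ln M/\ln(2Q/\ln M)$ up to absolute constant factors (Theorem 4).
2. $R(M,Q)\to1$ if and only if $Q/\sqrt M\to\infty$. For fixed $1/2<\alpha<2/3$, we have $R(M,\lfloor M^\alpha\rfloor)=1+M^{-(2\alpha-1)/3+o(1)}$ (Theorems 1 and 6). Exact optimality can require $\lfloor M/5\rfloor$ slots (Proposition 1).
3. For $t=2,\dots,9$ (Theorems 1 and 5),
$$
R(M,Q)\to t\qquad\text{whenever}\qquad M^{1/(t+1)}\ll Q\ll M^{1/t}.\tag{1}
$$
4. Formula (1) fails for large $t$. For every sufficiently small fixed $\alpha>0$, all limit points of $R(M,\lfloor M^\alpha\rfloor)$ lie between $3/(4\alpha)-2$ and $(1-c)/\alpha$, where $c>0$ is absolute (Theorems 3 and 5).
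5. For arbitrary priorities, $O_\varepsilon(\sqrt M+\max_iP_i)$ slots give $v_Q\le(1+\varepsilon)v_\infty$, and this order is optimal (Theorem 2).

**Notations.** We write $[n]=\{1,\dots,n\}$ and $e_a$ for the $a$th standard basis vector. The Euclidean, maximum and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$. The $a$th entry of a vector $x$ is $x[a]$, and the $a$th column of a matrix $W$ is $W_a$. Limits are taken as $M\to\infty$, and $f\ll g$ means $f/g\to0$.

## 2. Merging Algorithms and Power Ratio Analysis

Throughout this section $u_1,\dots,u_n$ is a given schedule. To bound $v_Q/v_\infty$, we take it to be optimal with unlimited slots. Put

$$
V=\sum_j\|u_j\|^2,\qquad x_{ij}=h_i^Hu_j,\qquad E_i=\sum_j|x_{ij}|^2\ge P_i .
$$

Except in Section 2.3, all priorities equal $1$, and we fix for each user $i$ a beam $u_{a(i)}$ that serves it. This beam is the user's *owner*.

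### 2.1. Two Random Constructions

A *Gaussian beam of weight $\gamma$* is $\sqrt\gamma\sum_jg_ju_j$, where the $g_j$ are independent standard Gaussians over $\mathbb F$. Its expected power is $\gamma V$. Since $\Pr(|g_1|<z)\le z$ over both fields,

$$
\Pr(\text{the beam misses user }i)\le(\gamma E_i)^{-1/2}.\tag{2}
$$

A *table with $B$ buckets and amplitude $A$* assigns to each $j$ a bucket $b_j\in[B]$ and a sign $\sigma_j$, all uniformly and independently. Its beams are $A\sum_{j:b_j=b}\sigma_ju_j$ for $b\in[B]$, and its expected power is $A^2V$.

Unless stated otherwise, $A=1/(1-\delta)$ for a parameter $\delta\in(0,1)$. The bucket of $u_{a(i)}$ then serves user $i$ if the *interference* $\sum_{j\ne a(i),\,b_j=b_{a(i)}}\sigma_jx_{ij}$ has modulus at most $\delta$. By Chebyshev's inequality,

$$
\Pr(\text{the table misses user }i)\le\frac{E_i}{\delta^2B}.\tag{3}
$$

The two constructions complement each other. When a table is combined with two Gaussian beams, the factor $E_i$ cancels from the miss probability.

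**Lemma 1.** *Let $M\ge2$ and $m=\lceil\ln M\rceil$. Then $R(M,m)\le2e^4m$.*

*Proof.* Draw $m$ Gaussian beams of weight $e^4$. By (2), they all miss a given user with probability at most $M^{-2}$. They therefore form a schedule with probability at least $1/2$. Some such outcome has at most twice the expected power $e^4mV$. ∎

### 2.2. The Merging Procedure and Its Power Ratio

The procedure in Table 1 fills a table one beam at a time and closes a bucket before any user's interference can exceed $\delta$. It takes a set $\mathcal U$ of users as input. For $\mathcal U=\emptyset$ it produces an ordinary table.

**Table 1. The Merging Procedure**

> **S0:** Open $B$ empty slots numbered $1,\dots,B$. Perform S1–S3 for $j=1,\dots,n$.
>
> **S1:** Draw $b_j\in[B]$ uniformly. Let $w$ be the current sum in the open slot numbered $b_j$.
>
> **S2:** A user $i\in\mathcal U$ *objects* in either of two cases:
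>
> a) $a(i)=j$ and $|h_i^Hw|>\delta$;
>
> b) $u_{a(i)}$ lies in this slot and $\max_\pm|h_i^H(w-\sigma_{a(i)}u_{a(i)})\pm x_{ij}|>\delta$.
>
> If any user objects, close the slot and open an empty one numbered $b_j$.
>
> **S3:** Draw a uniform sign $\sigma_j$ and add $\sigma_ju_j$ to the open slot numbered $b_j$.
>
> **S4:** Output the sums in all open and closed slots, multiplied by $1/(1-\delta)$.

**Lemma 2.** *The output serves every user in $\mathcal U$. The expected number of closed slots is at most $3\sum_{i\in\mathcal U}E_i/(\delta^2B)$. The power $V'$ before the scaling in S4 satisfies $\mathbb E|V'-V|\le2V/\sqrt B$.*

*Proof.* Step S2 keeps the interference in each owner's slot at most $\delta$ in modulus, which proves the first claim.

The destination of $u_j$ is fixed before $\sigma_j$ is drawn, so all cross terms have mean zero. Before step $j$, the sum of $|h_i^Hw|^2$ over all slots thus has mean $\sum_{k<j}|x_{ik}|^2$, and the sum of $\|w\|^2$ has mean at most $V$. Hence the vector selected in S1 satisfies

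$$
\mathbb E|h_i^Hw|^2\le\frac1B\sum_{k<j}|x_{ik}|^2,\qquad\mathbb E\|w\|^2\le\frac VB.\tag{4}
$$

Let $w'_j\in\{w,0\}$ be the vector to which $\sigma_ju_j$ is added. Then $V'-V=\sum_j2\sigma_j\operatorname{Re}(u_j^Hw'_j)$ is a sum of martingale differences. By (4), its second moment is at most $4V^2/B$. This proves the third claim.

Now fix $i\in\mathcal U$ and let $a=a(i)$. By (4), user $i$ objects at step $a$ with probability at most $E_i/(\delta^2B)$. For $t\ge a$ define

$$
Y_t=h_i^Hw'_a+\sum_{a<j\le t}\sigma_jx_{ij}\mathbf 1[b_j=b_a].
$$

This is a martingale with $\mathbb E|Y_n|^2\le E_i/B$. It equals the user's interference for as long as the slot containing $u_a$ stays open.

The user objects at most once after step $a$, since an objection closes that slot. Given an objection at step $t>a$, we have $|Y_t|>\delta$ with probability at least $1/2$. By Doob's inequality, the probability of such an objection is at most

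$$
2\Pr\Big(\max_t|Y_t|>\delta\Big)\le\frac{2E_i}{\delta^2B}.
$$

Every closing is caused by an objection, so summing over $i$ proves the second claim. ∎

**Theorem 1.** *There is an absolute constant $C$ such that, for every integer $s\ge1$ and every $0<\varepsilon\le1$,*

$$
Q\ge Cs\,(M\varepsilon^{-3s})^{1/(s+1)}\quad\Longrightarrow\quad R(M,Q)\le(1+\varepsilon)s .
$$

*Moreover, for such $Q$, a randomized polynomial-time algorithm converts any schedule of power $V$ into one with at most $Q$ slots and power at most $(1+\varepsilon)sV$, with probability at least $1/2$.*

*Proof.* Put $\delta=\varepsilon/20$ and $B=\lceil(M\delta^{-3s})^{1/(s+1)}\rceil$. For a suitable $C$ we have $Q\ge15sB$. If $Q\ge M$, simply keep the owners. Otherwise $B<M$, which forces $M>\delta^{-3}$ and hence $B\ge\delta^{-3}$.

Draw $2s$ Gaussian beams of weight $\delta$ and $s-1$ tables, all independently. Let $\mathcal U$ be the set of users they all miss, and run the merging procedure on $\mathcal U$. The resulting beams together form a schedule. By (2), (3) and Lemma 2, the expected number of closed slots is at most

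$$
3\sum_i(\delta E_i)^{-s}\Big(\frac{E_i}{\delta^2B}\Big)^{s}\le\frac{3M}{(\delta^3B)^s}\le3B .
$$

Let $X$ be the power of the Gaussian beams plus the $s$ deviations $|V'-V|$ of the tables and the merging procedure. Then

$$
\mathbb EX\le2s\delta V+2sV/\sqrt B\le4s\delta V .
$$

By Markov's inequality, with probability at least $1/2$ there are at most $12B$ closed slots and $X\le16s\delta V$. In that case the number of slots is at most $2s+sB+12B\le Q$. The power is at most $(1+16\delta)(1-\delta)^{-2}sV\le(1+\varepsilon)sV$. ∎

Taking $s=1$ shows that $O(\sqrt M\,\varepsilon^{-3/2})$ slots suffice for a loss of $1+\varepsilon$. Equivalently,

$$
R(M,Q)\le1+O\big((M/Q^2)^{1/3}\big)\qquad\text{for }Q\ge C\sqrt M.\tag{5}
$$

### 2.3. Arbitrary Priorities

A user with a high priority depends on many beams and is therefore more exposed to interference. Nevertheless, priorities contribute only an additive term to the number of slots.

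**Theorem 2.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that every instance of (P), with $P=\max_iP_i$, satisfies $v_Q\le(1+\varepsilon)v_\infty$ for all $Q\ge C_\varepsilon(\sqrt M+P)$.*

*Proof.* Fix $\delta\in(0,1/2)$. All constants below depend only on $\delta$. Let $B=\lceil C_0(\sqrt M+P)\rceil$, where $C_0$ is chosen last.

For each user choose a set $J_i$ of $P_i$ beams that serve it. Give beam $j$ the load $\ell_j=\sum_{i:j\in J_i}1/P_i$, and call it *popular* if $\ell_j>M/B$. The loads sum to $M$, so at most $B$ beams are popular. A *layer* consists of the popular beams, each in its own slot, and a table with $B$ buckets for the remaining beams.

Fix $i$ and put $\lambda=E_i/(\delta^2B)$. The *deficit* of a layer is $P_i$ minus the number of its slots that serve $i$. We claim that, for every integer $l\ge1$,

$$
\Pr\big(\text{deficit}>3(l-1)\big)\le2\binom{P_i}{l}\lambda^l.\tag{6}
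$$

Place the unpopular members of $J_i$ one at a time. The probability that at least $l$ of them land on an earlier one is at most $\binom{P_i}l(P_i/B)^l\le\binom{P_i}l\lambda^l$. Otherwise, all but at most $2(l-1)$ of them are the only member of $J_i$ in their bucket.

Now place the other beams. Let $y_b$ be the sum of $|x_{ij}|^2$ over the beams $j\notin J_i$ in bucket $b$. Given all placements, the signed sums of these $x_{ij}$ are independent across buckets, and each exceeds $\delta$ in modulus with probability at most $y_b/\delta^2$. For $l$ distinct buckets, expanding the product gives $\mathbb E\prod y_b\le(E_i/B)^l$. So at least $l$ of the buckets holding a single member of $J_i$ miss the user with probability at most $\binom{P_i}l\lambda^l$. This proves (6).

Put $\lambda_0=4^{-12/\delta}$ and draw the following independently:

- (a) one layer;
- (b) a second layer, each slot of which is kept with probability $\delta$;
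- (c) $4P$ Gaussian beams of weight $16/(\delta^2\lambda_0B)$;
- (d) for each $q\in[P]$, a pair of Gaussian beams of weight $\delta/q^2$.

Suppose first that $\lambda\le\lambda_0$, and take $l=\lceil\delta P_i/12\rceil$. If (a) and (b) serve user $i$ fewer than $P_i$ times, there are two possibilities. Either one of the two layers has deficit above $3(l-1)$, or the first has positive deficit while fewer than $\delta P_i/4$ of at least $P_i/2$ serving slots of the second are kept. By (6) and Chernoff's bound, the total probability is at most

$$
4\cdot2^{P_i}\lambda^l+2P_i\lambda e^{-\delta P_i/16}\le C_1\lambda e^{-cP_i}.
$$

Here we used $\lambda^l\le(\lambda/\lambda_0)4^{-P_i}$.

If $\lambda>\lambda_0$, each beam in (c) misses with probability at most $1/4$. Fewer than $P$ of them serve the user with probability at most $2^{4P}4^{-3P}=4^{-P}$. This is again at most $C_1\lambda e^{-cP_i}$, after adjusting the constants.

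By (2), each of the first $P_i$ pairs in (d) contains a serving beam, except with total probability at most $P_i^3/(\delta E_i)$. Multiplying the bounds, (a)–(d) leave user $i$ short with probability at most

$$
\frac{C_1P_i^3e^{-cP_i}}{\delta^3B}\le\frac{C_2}{P_iB}.
$$

Finally, give a private slot to every unpopular beam that lies in $J_i$ for some user $i$ left short. This completes a schedule. An unpopular beam $j$ is added with probability at most $C_2\ell_j/B\le C_2M/B^2$, and the expected number added is at most $C_2M/B$.

Choose $C_0$ so that $C_2M/B^2\le\delta$ and the weights in (c) sum to at most $\delta$. The expected power is then at most $\big((1+\delta)(1-\delta)^{-2}+6\delta\big)V$. With probability at least $1-\delta$, at most $B$ beams are added, so at most $5B+6P$ slots are used. Some such outcome has at most $1/(1-\delta)$ times the expected power. Taking $\delta$ small proves the theorem. ∎

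For $\varepsilon<1$ neither term can be reduced in order. Feasibility requires $Q\ge P$, and Theorem 5(a) with $t=2$ shows that $\Omega(\sqrt M)$ slots are needed even with unit priorities.

### 2.4. A Gain from Unequal Amplitudes

For $Q=\lfloor M^\alpha\rfloor$, Theorem 1 gives $R\le\lfloor1/\alpha\rfloor+o(1)$. We will see that this is exact for $\alpha>1/10$ when $1/\alpha$ is not an integer. For small $\alpha$ it can be improved by transmitting a few tables at high amplitude. A large interfering term then tends to serve the user by itself.

**Theorem 3.** *There are absolute constants $c,\alpha_0>0$ such that $\limsup R(M,\lfloor M^\alpha\rfloor)\le(1-c)/\alpha$ for every fixed $0<\alpha<\alpha_0$.*

*Proof.* Let $Q=\lfloor M^\alpha\rfloor$, $m=\lceil\ln M\rceil$, $A=160$, and

$$
s=\lceil1/\alpha\rceil+1,\qquad k=\Big\lceil\frac s{10}\Big\rceil,\qquad r=\Big\lceil\frac{s}{10A^2}\Big\rceil,\qquad\nu=\Big\lfloor\frac{s}{1200A^2}\Big\rfloor .
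$$

For small $\alpha$ we have $\nu\ge1$ and $1+rA^2+4k\le s-\nu\le(1-c)/\alpha$, with $c=1/(2400A^2)$. We use at most $2s$ tables with $B=\lfloor Q/(4s)\rfloor$ buckets each, and $O(m)$ further slots. The total is below $Q$ for large $M$.

Call a beam popular if it owns more than $M/Q^\nu$ users. There are at most $Q^\nu$ popular beams. Split the instance into the popular beams with their users and the unpopular beams with theirs, and compute $E_i$ within each part. It suffices to achieve the power ratio $s-\nu+o(1)$ in each part.

**The Unpopular Beams.** Take $\delta=1/m$. Draw $s-\nu$ tables and $2(s-\nu)$ Gaussian beams of weight $\delta$. By (2) and (3), a given beam owns a missed user with probability at most

$$
MQ^{-\nu}(\delta^3B)^{-(s-\nu)}\le Q^{-1+o(1)}.
$$

Apply Lemma 1 to the missed users and their owners. This adds $o(1)$ to the expected power ratio, which is therefore $s-\nu+o(1)$.

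**The Popular Beams.** Draw $m$ Gaussian beams of weight $1/m$, $r$ tables of amplitude $A$, and $k$ tables of amplitude $2$. The expected power ratio is $1+rA^2+4k\le s-\nu$. It remains to show that all users are served with probability $1-o(1)$.

By (2), the Gaussian beams serve all users with $E_i\ge e^4m$ with probability $1-o(1)$. For any other user, call beam $j$ *significant* if $|x_{ij}|\ge m^{-2}$. There are $O(m^5)$ significant beams. A *collision* occurs when a significant beam lands in the same bucket as a significant beam of smaller index. With probability $1-o(1)$, the following statements hold for all these users.

- (i) In every bucket, the insignificant terms $\sigma_jx_{ij}$ have a sum of modulus at most $1/A$. Indeed, the terms are bounded by $m^{-2}$ and have total variance $O(m/B)$. Bernstein's inequality gives failure probability $e^{-\Omega(m^2)}$ per user and bucket.
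- (ii) Each user has fewer than $s$ collisions in all tables together. The failure probability per user is at most $(O(m^{10})/B)^s=o(1/M)$.
- (iii) No two beams share a bucket in $3\nu$ or more tables. The total failure probability is $O(Q^{2\nu}B^{-3\nu})$.

Suppose that one of these users is missed nonetheless. Call beam $j$ *strong* if $|x_{ij}|\ge2/A$. By (i), a strong beam that is the only significant beam in a bucket of amplitude $A$ serves the user. So every strong beam shares its bucket with another significant beam in each of these $r$ tables. A bucket with $p\ge2$ significant beams accounts for at least $p/2$ collisions. By (ii), there are fewer than $2s/r\le20A^2$ strong beams.

By (iii), the owner meets another strong beam in at most $60A^2\nu\le k/2$ of the tables of amplitude $2$. In each of the others, its interference exceeds $1/2$ in modulus. By (i), more than $1/4$ of this comes from significant terms of modulus below $2/A$, so there are more than $A/8=20$ such terms. This gives more than $10k\ge s$ collisions, contradicting (ii). ∎

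## 3. Worst-Case Instances

In this section $N=n$, and we describe a user by the complex conjugate $x$ of its channel. A $Q\times n$ matrix $W$ with rows $w_q^T$ is a schedule if and only if $\|Wx\|_\infty\ge1$ for all users $x$. Its power is $\|W\|_F^2$.

Every user below has an entry equal to $1$. The identity matrix is therefore a schedule, and $v_\infty\le n$. It suffices to bound $\|W\|_F^2/n$ from below.

### 3.1. The Order of the Power Ratio

**Theorem 4.** *There are absolute constants $c,C'>0$ such that, for $M\ge3$ and $\ln M\le Q\le M$,*

$$
c\,\frac{\ln M}{\ln(2Q/\ln M)}\le R(M,Q)\le C'\,\frac{\ln M}{\ln(2Q/\ln M)}.
$$

*Proof.* Put $t=Q/\ln M$, and let $C$ be the constant of Theorem 1. If $t\le\max\{e,9C^2\}$, the upper bound follows from Lemma 1. Otherwise take $s=\lceil2\ln M/\ln t\rceil\le3\ln M/\ln t$. Then $CsM^{1/(s+1)}\le3C\sqrt t\ln M\le Q$, and Theorem 1 gives $R\le2s$.

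For the lower bound we may assume that $M$ is large, since $R\ge1$. Let $n=\lfloor\sqrt M\rfloor$ and take the users $e_a-e_b$ for $a<b$. The columns of a schedule $W$ are then at mutual $\ell_\infty$ distance at least $1$.

Multiply all real and imaginary parts by $4$ and round them toward zero. This gives $n$ distinct vectors $z\in\mathbb Z^{2Q}$. If $\|W\|_F^2=\rho n$, at least $n/2$ of them satisfy $\|z\|_1\le\|z\|^2\le32\rho$. Thus, for $\lambda\ge\ln2$,

$$
\frac n2\le e^{32\rho\lambda}\sum_{z\in\mathbb Z^{2Q}}e^{-\lambda\|z\|_1}\le\exp\big(32\rho\lambda+8Qe^{-\lambda}\big).
$$

Choosing $e^\lambda=16Q/\ln(n/2)$ gives $\rho\ge\ln(n/2)/(64\lambda)$, as required. ∎

### 3.2. The Integer Staircase

A *sunflower* is a family of sets whose pairwise intersections all equal one set, its *kernel*. The parts outside the kernel are its *petals*. The lemma of Erdős and Rado (1960) states that any family of more than $L!(p-1)^L$ distinct sets of size $L$ contains a sunflower with $p$ members. We also count $p$ equal sets as a sunflower. The conclusion then holds for lists with repetitions, with a larger bound that depends only on $L$ and $p$.

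For $\eta>0$, let $\tilde y$ denote the vector obtained from $y$ by rounding all real and imaginary parts toward zero to multiples of $\eta$.

**Lemma 3.** *Fix positive integers $S,k,t$ and $\eta>0$. There is $C$ such that every list of at least $CQ^k$ vectors in $\mathbb F^Q$ of squared norm less than $S$ has a member $y$ with the following property.*

*Let $J_1,\dots,J_{t'}$, with $t'\le t$, be subsets of the support of $\tilde y$, each of size at most $k$. Then there are $t'$ further members $y_1,\dots,y_{t'}$ and sets $J_l\subseteq K_l\subseteq\operatorname{supp}\tilde y$ such that*

$$
\tilde y_l=\tilde y|_{K_l}+z_l .
$$

*Here $\tilde y,z_1,\dots,z_{t'}$ have pairwise disjoint supports, and the nonzero entries of $z_l$ are a rearrangement of those of $\tilde y$ outside $K_l$.*

*Proof.* A rounded vector has at most $L$ nonzero entries, which take at most $D$ possible values. Both $L$ and $D$ depend only on $S$ and $\eta$. Passing to a constant fraction of the list, we may assume that all rounded vectors have the same multiset of nonzero entries. Identify each with its set of pairs (position, nonzero value), and put $p=tLD+t+1$.

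For a set $U$ of at most $k$ pairs, call a member *$U$-bad* if it contains $U$ but lies in no $p$-member sunflower whose kernel contains $U$. The $U$-bad members contain no $p$-member sunflower, so their number is bounded by a constant. There are at most $(DQ+1)^k$ sets $U$. For large $C$, some member $y$ is therefore bad for no $U$.

Choose $y_1,y_2,\dots$ in turn. At step $l$, take a sunflower through $y$ whose kernel contains the pairs of $y$ at the positions in $J_l$. Let $K_l$ be the set of positions of that kernel.

Each position occurs in at most $D$ petals. Hence at most $tLD$ petals meet the supports of $\tilde y,z_1,\dots,z_{l-1}$. At most $t$ members have already been used, so some member remains, and we take it as $y_l$. Its petal is $z_l$. The last assertion follows from the equality of the multisets. ∎

**Theorem 5.**

*(a) If $t\in\{2,\dots,9\}$ and $Q\ll M^{1/t}$, then $\liminf R(M,Q)\ge t$.*

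*(b) If $k\ge1$ is a fixed integer and $Q\ll M^{1/(4k)}$, then $\liminf R(M,Q)\ge3k+1$.*

*Proof.* (a) Fix $\eta>0$. Take all users with at most $t$ nonzero entries, of which one equals $1$ and the others lie in $\eta\mathbb Z\cap[-1/3,0]$. There are $O(n^t)$ such users, so we can choose $n=\Theta(M^{1/t})\gg Q$.

Let $W$ be a schedule and put $Y=(1+5t\eta)W$. Suppose that at least $CQ$ columns of $Y$ have squared norm below $t$. Apply Lemma 3 to these columns with $S=t$ and $k=1$, and put $A_q=|\tilde y[q]|<3$.

For each $q$ with $A_q>1$, put $\theta_q=1-1/A_q$. If $A_q\le3/2$, list the set $\{q\}$ once, with coefficient $\theta_q$. Otherwise list it twice, each time with coefficient $\theta_q/2$. This produces at most $\sum_qA_q^2<t$ sets $J_l$, with coefficients $c_l\in[0,1/3]$. Since $(A-1)/A^3\le4/27$ for all $A\ge1$,

$$
\sum_lc_l\le\frac4{27}\sum_qA_q^2\le\frac43.\tag{7}
$$

Consider the vector $\tilde y-\sum_lc_l\tilde y_l$. On the support of $z_l$, its entries have modulus at most $3c_l\le1$. At a position $q$ in the support of $\tilde y$, its entry is $\tilde y[q](1-\Theta_q)$, where $\Theta_q=\sum_{l:q\in K_l}c_l$. By construction and (7),

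$$
\max\{0,\,1-1/A_q\}\le\Theta_q\le4/3 .
$$

Since $A_q<3$, this entry also has modulus at most $1$.

Now undo the rounding of the columns, and round each $c_l$ down to a multiple of $\eta$. Each entry changes by at most $(\sqrt2+3)t\eta<5t\eta$. We obtain a user $x$ with $\|Yx\|_\infty<1+5t\eta$, which is a contradiction. Therefore

$$
\|W\|_F^2\ge\frac{t(n-CQ)}{(1+5t\eta)^2}.
$$

Let $M\to\infty$ and then $\eta\to0$.

(b) Let $n=\lfloor M^{1/4}\rfloor\gg Q^k$, and take all users $e_a-(e_b+e_c+e_d)/3$ with distinct indices. For a schedule $W$ put $Y=(1+3\eta)W$. Suppose that at least $CQ^k$ columns of $Y$ have squared norm below $S=3k+1$, and apply Lemma 3 with $t=3$.

Give position $q$ the multiplicity $m_q=0,1,2,3$ according as $A_q=|\tilde y[q]|$ lies in $[0,1]$, $(1,3/2]$, $(3/2,3]$ or $(3,\infty)$. Since $m_q\le A_q^2$, the multiplicities sum to at most $3k$. Dealing the positions out cyclically gives sets $J_1,J_2,J_3$ of size at most $k$ such that $q$ lies in exactly $m_q$ of them.

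On the support of $\tilde y$, the entries of $\tilde y-(\tilde y_1+\tilde y_2+\tilde y_3)/3$ have modulus at most $A_q(1-m_q/3)\le1$. Every $K_l$ contains all positions with $A_q>3$, so $\|z_l\|_\infty\le3$. Hence the remaining entries also have modulus at most $1$.

Undoing the rounding changes each entry by less than $3\eta$, which again gives a contradiction. We conclude as in (a). ∎

Part (a) and Theorem 1 with $s=t$ prove (1). For $\alpha<1/4$, part (b) with $k=\lceil1/(4\alpha)\rceil-1$ gives the lower bound $3/(4\alpha)-2$ stated in the introduction.

### 3.3. Nearly Optimal Power

We now show that the exponent $1/3$ in (5) is sharp, and that no constant multiple of $\sqrt M$ slots makes the loss vanish.

**Theorem 6.** *There is an absolute constant $c>0$ such that, for $M\ge3$ and $\sqrt M\le Q\le c(M^2/\ln M)^{1/3}$,*

$$
R(M,Q)\ge1+c\max\Big\{\Big(\frac{M}{Q^2\ln M}\Big)^{1/3},\ \Big(\frac M{Q^2}\Big)^{2/3}\Big\}.
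$$

*Proof.* The instance depends on an integer $1\le r=O(\ln M)$, a number $0<\theta\le1/30$, and sets $D_a$, all chosen at the end.

**The Instance.** Let $K$ be the power of two with $72rQ^2/M\le K<144rQ^2/M$. For small $c$ we have $K\le M/(54Q)\le Q$. Let $n$ be a multiple of $K$ with $2Q<n\le3Q$, and partition $[n]$ into clusters of size $K$.

On each cluster $G$, the rows of a Hadamard matrix give orthogonal $\pm1$ vectors $f_{G,1},\dots,f_{G,K}$, which we extend by zero. Call these $n$ vectors *detectors*. Each coordinate $a$ has a set $D_a\subseteq[K]$ of size at most $r$. We say that $a$ *listens* to $f_{G,l}$ if $a\in G$ or $l\in D_a$. With $\omega$ ranging over $\{\pm1,\pm\mathrm i\}\cap\mathbb F$, the users are:

- (i) $e_a$, for all $a$;
- (ii) $e_a+\omega e_b/2$, for distinct $a,b$ in the same cluster;
- (iii) $e_a+\theta\omega(f-f[a]e_a)$, whenever $a$ listens to $f$.

Their number is at most $9nK+4n^2r/K\le M$.

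**The Structure of a Nearly Optimal Schedule.** Put $\gamma=1/400$, and suppose that a schedule satisfies $\|W\|_F^2\le(1+\gamma\theta)n$. By (i), each column $a$ has an entry of modulus at least $1$ in some row $q(a)$. Thus $d_a=\|W_a\|^2-1\ge0$ and $\sum_ad_a\le\gamma\theta n$.

Call $a$ *moderate* if $d_a\le1/100$, and *cheap* if $d_a\le\theta/100$. At least $3n/4$ columns are cheap. For moderate $a$, let $W^0_a$ be the unit vector supported on row $q(a)$ with the phase of $W_a[q(a)]$. Then $\|W_a-W_a^0\|^2\le d_a$. For all other $a$ put $W_a^0=0$. The matrix $Z=W-W^0$ satisfies $\|Z\|_F^2\le101\gamma\theta n$.

Two moderate columns $a,b$ in the same cluster have $q(a)\ne q(b)$. Otherwise, some user of type (ii) would satisfy

$$
\|Wx\|_\infty\le\big(5/4-1/\sqrt2\big)^{1/2}+0.15<1 .
$$

It follows that $\|W^0f\|_\infty\le1$ for every detector $f$.

Call $f$ *loud* if $\theta\|Zf\|>1/10$. Since $\sum_f\|Zf\|^2=K\|Z\|_F^2$,

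$$
\#\{\text{loud detectors}\}\le10100\,\gamma\theta^3Kn.\tag{8}
$$

Suppose that a cheap column $a$ listens to a detector $f$ that is not loud, and put $y=Wf-f[a]W_a$. Then $\theta\|y\|_\infty\le3\theta+1/10\le1/5$. The corresponding users of type (iii) have $Wx=W_a+\theta\omega y$, so only row $q=q(a)$ can serve them. For the least favorable $\omega$,

$$
1\le1+d_a-\sqrt2\,\theta|y[q]|+\theta^2|y[q]|^2\le1+d_a-\theta|y[q]|.\tag{9}
$$

Hence $|y[q]|\le1/100$. So $|(Wf)[q(a)]|$ is at least $0.99$ if $a$ lies in the support of $f$, and at most $0.01$ otherwise.

Call a cheap column $a$ *shared* if $q(a)=q(b)$ for some other cheap column $b$, its *partner*. If $a\in G$, then $b\notin G$, and the preceding paragraph shows that

$$
f_{G,l}\text{ is loud for every }l\in D_b.\tag{10}
$$

We will choose the parameters so that at most $n/4$ columns are shared. Then at least $n/2>Q$ columns have distinct rows, which is impossible. This proves $R(M,Q)\ge1+\gamma\theta$.

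**The First Bound.** Take $r=\lceil\log_2n\rceil+9$ and $\theta=K^{-1/3}/30$. Choose the sets $D_b$ so that every $F\subseteq[K]$ with $|F|\le K/2$ contains $D_b$ for fewer than $K/8$ indices $b$. This is the standard random construction of a disperser. If each $D_b$ consists of $r$ independent uniform draws, the property fails with probability at most $2^K(n2^{-r})^{K/8}<1$.

By (8), at most $\gamma n$ detectors are loud. The clusters with more than $K/2$ loud detectors therefore contain at most $2\gamma n$ columns. In any other cluster, the shared columns have distinct rows and hence distinct partners. By (10), there are fewer than $K/8$ of them. In total, at most $(2\gamma+1/8)n<n/4$ columns are shared.

**The Second Bound.** Take $r=1$, $D_b=\{1\}$ and $\theta=K^{-2/3}/30$. By (8), at most $\gamma n/K$ clusters contain a loud detector. By (10), at most $\gamma n$ columns are shared.

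Substituting $K=\Theta(rQ^2/M)$ in the two choices of $\theta$ completes the proof. ∎

Since $R$ is nonincreasing in $Q$, the second bound keeps it away from $1$ whenever $Q=O(\sqrt M)$. Together with (5), this shows that $R\to1$ if and only if $Q/\sqrt M\to\infty$. The first bound matches (5) up to a factor $O((\ln M)^{1/3})$.

Finally, the exact Barvinok–Pataki bound has no counterpart for time slots.

**Proposition 1.** *If $Q<\lfloor M/5\rfloor$, then $R(M,Q)>1$.*

*Proof.* Let $n=\lfloor M/5\rfloor$, $f=(1,2,\dots,n)^T$ and $\theta=1/(5n^2)$. Take the users of types (i) and (iii), with every coordinate listening to this single vector $f$.

In a schedule of power at most $n$, each column has exactly one nonzero entry, and that entry has modulus $1$. Inequality (9) applies with $d_a=0$ and gives $|(Wf)[q(a)]|=a$. The rows $q(a)$ are therefore distinct, which requires $Q\ge n$. Since the minimum in (P) is attained, $v_Q>n\ge v_\infty$ for $Q<n$. ∎

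## 4. Conclusion and Discussion

We have determined, up to constant factors, the power lost by limiting the number of time slots to any $Q\ge\ln M$. Exact optimality can require a number of slots linear in $M$. Nearly optimal power requires on the order of $\sqrt M$ slots, and priorities add only a term proportional to their maximum. Below $\sqrt M$, the loss rises by one unit at each of the thresholds $M^{1/2},M^{1/3},\dots,M^{1/9}$. The algorithm of Theorem 1 accepts any schedule, so it can be applied after any method for the problem with unlimited slots.

Two questions remain open. First, the number nine comes from the estimates in Theorem 5(a), while Theorem 3 applies only for very large $t$. We do not know the first $t$ at which (1) fails, or the true constant between $3/4$ and $1-c$. Second, the lower bound matching (5) loses a logarithmic factor and stops near $Q=M^{2/3}$. We have not determined the rate at which $R$ approaches $1$ beyond that point.
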